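# The Price of the Gradient Table: Optimal Storage–Computation Trade-off for Distributed Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods over networks either keep a table of past gradients, as Push-SAGA does, or differentiate each sampled component twice, as Push-LSVRG-UP does. This paper determines what the table is worth. Consider $N$ smooth components on $\mathbb R^n$ with strongly convex local averages and condition number $\kappa$. Suppose that the network holds $sn$ bits, with $s$ at most $N$, and evaluates one gradient per randomly drawn sample. We prove that, in high dimension and up to logarithmic factors, the optimal number of gradient evaluations is

$$N+N\sqrt\kappa\,/\,s^{1/4}.$$

The lower bound covers every randomized method, with arbitrary compression and unlimited communication. A loopless method with a small random cache attains it on every strongly connected directed network. Consequently, a storage-free method with one gradient per sample gains only logarithmic factors over accelerated batch gradient descent. In the big-data regime, a nearly linear gradient count requires about $n\kappa^2$ bits.

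## 1 Introduction

Many learning and estimation tasks ask $m$ agents, each holding $q$ samples, to solve

$$\min_{x\in\mathbb R^n} f(x):=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\frac1q\sum_{j=1}^q f_{i,j}(x).\tag{1}$$

Write $N=mq$. Fast stochastic methods for (1) subtract from each sampled gradient an older gradient of the same component. That older gradient is either stored or recomputed. Hu, Chen, Li, Shen and Zhang [1] designed Push-LSVRG-UP to avoid storing $N$ gradients, and they pay with a second evaluation per sample. It is natural to ask whether one of these two costs must be paid. A method might instead quantize, sketch or code its table. We answer this question for the problem class of [1], at all storage budgets up to a full table.

### 1.1 Literature review

SAGA [2] and its network versions GT-SAGA [5] and Push-SAGA [6] keep the table. SVRG [3], its loopless form LSVRG [4], and the methods GT-SVRG [5] and Push-LSVRG-UP [1] recompute. The limited-memory method $k$-SVRG [7] also recomputes, at one of several snapshots.

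The analyses in [1], [5] assume strong convexity of averages but only smoothness of components. For such sums, acceleration gives $\tilde O(N+N^{3/4}\sqrt\kappa)$ evaluations [8]–[10]. Oracle lower bounds are known for convex components [11], for sums of nonconvex components [12], and for individually smooth nonconvex and Polyak–Łojasiewicz sums [13]. Arjevani et al. [14] study random samples whose indices are hidden. None of these lower bounds involves storage.

Memory lower bounds exist for high-accuracy regression [15] and nonsmooth convex optimization [16], [17]. Their obstacle is storing a matrix of size about $n^2$, and they do not address the gradient table. Closest in access pattern is the random-query model of Raz and Zhan [18] and Dinur [19], which concerns Boolean functions. We know of no published storage lower bound for variance reduction.

### 1.2 Statement of Contributions

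1. Theorem 1 shows that every method with $sn$ bits and one gradient per sample needs $\tilde\Omega(N+N\sqrt\kappa/s^{1/4})$ evaluations, already at constant accuracy. No linear-span or unbiasedness assumption is made.
2. Theorem 2 gives a matching method, so the whole trade-off curve is determined up to logarithms.
3. When $N\ge\kappa^2$, the storage needed for $\tilde O(N)$ evaluations is $\tilde\Theta(n\kappa^2)$ bits. A second gradient on the same sample reduces this to $\tilde O(n)$.

### 1.3 Organization

Section 2 sets up the model and Section 3 gives the algorithm. Section 4 states the theorems and proves the auxiliary lemmas. Section 5 concludes, and the Appendix proves the theorems.

## 2 Preliminaries

### 2.1 Basic Notations

| Symbol | Definition |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm or operator norm |
| $\Vert X\Vert_2$ | $(\mathbb E\Vert X\Vert^2)^{1/2}$ for a random vector $X$ |
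| $\Pi_E,\ \Pi_E^\perp$ | orthogonal projections onto $E$ and $E^\perp$ |
| $C,\ c$ | positive absolute constants that may change between lines |
| $\tilde O,\tilde\Omega,\tilde\Theta$ | bounds up to powers of $\Lambda:=\ln(N\kappa H/\epsilon)$, with no hidden dependence on $n$ |
| $o(1)$ | a quantity vanishing as $n\to\infty$, with other parameters fixed, uniformly over methods |

### 2.2 Communication Network Model

The agents form a strongly connected directed graph, which need not be balanced. They are triggered by independent Poisson clocks of equal rate. At a tick, the triggered agent draws a local sample uniformly and evaluates its gradient at one point. Any amount of communication may follow. The *storage* is the total number of bits that all agents and links carry from one tick to the next.

### 2.3 Problem Reformulation

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex.

**Assumption 2.** Each $\nabla f_{i,j}$ is $L$-Lipschitz.

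**Assumption 3** (normalization). We have $\mu=1$ and $L=\kappa\ge2$. The minimizer satisfies $\|x^*\|\le1$, and $\|\nabla f_{i,j}(0)\|\le H$ for some $H\geq 1$.

Assumptions 1 and 2 are those of [1]. Relabel the components as $F_1,\dots,F_N$. The ticks then produce independent uniform indices $j_1,j_2,\dots$ in $[N]$. A *method with storage $S$* has states $M_t\in\{0,1\}^S$, starts from $M_0=0$, and performs

$$x_t=\mathsf X_t(M_{t-1}),\qquad M_t=\mathsf U_t\big(M_{t-1},\nabla F_{j_t}(x_t)\big),\qquad \hat x=\mathsf O(M_T).\tag{2}$$

The maps are arbitrary measurable functions. At no storage cost, they may depend on shared random coins and on all indices drawn so far, including the current one. Gradients are exact. The method *succeeds* if $\|\hat x-x^*\|^2\le\epsilon$.

## 3 Algorithm Development

An LSVRG step needs $\nabla F_j(x)-\nabla F_j(w)$ for a uniform index $j$ and a snapshot $w$. We keep $r$ snapshot gradients and wait until one of their indices is drawn. A replacement rule makes the indices used in successive steps exactly independent. The outer loop is the accelerated proximal-point scheme used in [8], [9].

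**Algorithm 1: Cache-LSVRG.**

*Input:* an integer $1\le r\le\min\{N,\kappa^2\}$. Set $\lambda=\kappa/\sqrt r$, $p=1/(32r)$, $\vartheta=(1+\lambda)^{-1/2}$ and $y=z=0$.

*Refresh$(w)$:* choose a uniform $r$-subset $\mathcal C\subset[N]$. Evaluate each $\nabla F_j(w)$ when $j$ is next drawn, until all indices have appeared. Accumulate $\nabla f(w)$ and retain the gradients with $j\in\mathcal C$.

*Outer iteration:*

1. Set $x=w=\bar x=(y+\vartheta z)/(1+\vartheta)$ and call Refresh$(w)$.
2. Repeat $\lceil64r\ln(192\kappa^2)\rceil$ times:
   - Wait for a draw $j\in\mathcal C$ and set
   $$x^+=x-\tfrac p\lambda\big(\nabla F_j(x)-\nabla F_j(w)+\nabla f(w)+\lambda(x-\bar x)\big).$$
   - Take the next draw $j'$. If $j'\notin\mathcal C$, evaluate $\nabla F_{j'}(w)$ and replace $j$ by $j'$ in the cache.
   - With probability $p$, set $w=x$ and call Refresh$(w)$. Then set $x=x^+$.
3. Set $z=y+(x-y)/\vartheta$ and then $y=x$.

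*Output:* $y$.

**Remark 1.** The network holds $r+O(1)$ vectors, which may be spread evenly over the agents. Each operation involves $O(1)$ of them, relayed along directed paths. Communication is not optimized here.

## 4 Complexity Analysis

### 4.1 Main Results

**Theorem 1.** *There are absolute constants $C_0,c>0$ with the following property. Put $\ell=\lceil C_0\ln(N\kappa)\rceil$. Let $q\ge2\ell$, $H\ge N\kappa^2$ and $\epsilon\le10^{-5}$, and let $s\ge1$ be an integer. For all $n\ge n_0(N,\kappa,s)$, every method with storage $sn$ and*

$$T\le cN\Big(1+\frac{\sqrt\kappa}{\ell^7s^{1/4}}\Big)$$

*ticks succeeds with probability at most $1/4$ on some problem satisfying Assumptions 1–3.*

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $\epsilon\le1/2$ and $s\ge C\Lambda$. In every dimension, a rounded version of Algorithm 1 has storage $sn$ and succeeds with probability at least $2/3$ within*

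$$C\Lambda^4N\Big(1+\frac{\sqrt\kappa}{\min\{s,N\}^{1/4}}\Big)\ \text{ticks}.$$

The following comparison is for the big-data regime of [1].

| Method | Gradients per sample | Storage | Total evaluations |
|---|---|---|---|
| Accelerated batch gradient | 1 | $O(1)$ vectors | $\tilde O(N\sqrt\kappa)$ |
| Push-SAGA [6] | 1 | $O(N)$ vectors | $\tilde O(N)$ |
| Push-LSVRG-UP [1] | 2, plus batch passes | $O(m)$ vectors | $\tilde O(N)$ |
| Optimal (this work) | 1 | $sn$ bits | $\tilde\Theta(N+N\sqrt\kappa/s^{1/4})$ |

**Remark 2.** With two gradients per draw, Algorithm 1 can recompute $\nabla F_j(w)$ and discard its cache. Taking $r=\min\{N,\lfloor\kappa^2\rfloor\}$ then gives $\tilde O(N+N^{3/4}\sqrt\kappa)$ evaluations with $\tilde O(n)$ bits. The second gradient is therefore as useful as a full table.

**Remark 3.** Theorem 1 also covers synchronous methods such as Push-SAGA, in which every agent writes one sampled gradient into its storage before communication. A round can be simulated by waiting until every clock has ticked, which takes at most $m(1+\ln m)$ ticks on average. By Markov's inequality, success probability $2/3$ requires $\tilde\Omega(q+q\sqrt\kappa/s^{1/4})$ rounds.

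### 4.2 Sketch of the Proof

The hard problem hides a chain of directions $v_1,\dots,v_K$ behind flat regions, as in [11]. Four ingredients control how fast a method can follow the chain.

1. **Masks.** Large linear terms cancel in the sum, as in secure aggregation [20]. A response is useful only to the extent that its mask is remembered.
2. **Noise.** A method could remember a few coordinates of every mask and follow the chain with rough estimates. A multiscale Gaussian field prevents this: overlap $\gamma$ with one direction gives a signal-to-noise ratio proportional to $\gamma$ for the next (Lemma 2). Tracking overlaps is inspired by [21].
3. **Information.** The memory and the possible next responses know little about the individual components (Lemma 4). This uses Gaussian conditioning as in [22].
4. **Accumulation.** Such knowledge cannot add up coherently in less than a pass (Lemma 5). The proof reveals a random set of components, an idea related to pinning [23].

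Noise of size about $\sqrt s$ then limits progress to polylogarithmically many links per pass. Since $\kappa\approx\sqrt sK^2$, about $\sqrt\kappa/s^{1/4}$ passes are needed.

### 4.3 Auxiliary Results

In this subsection, assume $\sqrt\kappa>\ell^7s^{1/4}$. Let $K$ be the largest multiple of $32\ell$ not exceeding $\sqrt\kappa/(\ell^5s^{1/4})$, and put

$$\alpha=\ell^8\sqrt s,\quad R=K^3,\quad\delta=K^{-4},\quad B=m\Big\lfloor \frac q{2\ell}\Big\rfloor,\quad W=\frac K{32\ell},\quad d=16\ell.$$

The constants $C$ below do not depend on $C_0$. By choosing $C_0$ large, we ensure that $\ell$ and $K$ exceed any required absolute constant and that $2^{1-\ell}\le\delta$. Also $B\ge N/(4\ell)$ and $WB\le N\kappa$.

We first construct the noise. Fix a smooth even function $\beta$ supported in $[-1,1]$ with $\int\beta^2=1$. Let $\theta\in\mathbb R^d$ have independent coordinates with characteristic function $(\beta*\beta)^2$. Their density is bounded and has all moments. Let $G_1,G_2,\dots$ be independent centered Gaussian fields on $\mathbb R^n$ with covariance

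$$\mathbb E_\theta\big[\|\theta\|^{-2}e^{-\|\theta\|^2\|x-x'\|^2/2}\big].$$

Define

$$G(x)=\sum_{i\ge1}i^{-2}\rho_i^2G_i(x/\rho_i),\qquad\rho_i=2^{-i}R.$$

For a unit vector $h\perp x-x'$, differentiation gives

$$\mathbb E[\partial_hG(x)\partial_hG(x')]=\mathcal K(x,x'):=\sum_{i\ge1}i^{-4}\rho_i^2\,\mathcal K_i(x,x'),\tag{3}$$

where $\mathcal K_i(x,x')=\mathbb E_\theta e^{-\|\theta\|^2\|x-x'\|^2/(2\rho_i^2)}$. For real weights $c_t$ on points $x_t$, write $\|c\|_{\mathcal K}^2=\sum_{t,t'}c_tc_{t'}\mathcal K(x_t,x_{t'})$, and define $\|c\|_{\mathcal K_i}$ likewise.

**Lemma 1.** *The field $G$ is almost surely $C^2$. With probability $1-o(1)$,*

$$\sup_{\|x\|\le R}\big(|G(x)|/R^2+\|\nabla G(x)\|/R+\|\nabla^2G(x)\|\big)\le C\ell\sqrt n.\tag{4}$$

*Proof.* A derivative of $G_i$ of order $a\le3$ in unit directions has variance at most $C\mathbb E\|\theta\|^{2a-2}\le C\ell^2$. For $a\le2$, consider the process $\partial_h^aG_i(x)$ on $\|x\|\le2^i$, $\|h\|=1$. Its canonical metric is at most $C\ell\min\{1,\|x-x'\|+\|h-h'\|\}$. Its metric entropy at radius $C\ell u$ is therefore at most $2n\ln(C2^i/u)$.

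Dudley's entropy integral [25] bounds the expected supremum of its absolute value by $C\ell\sqrt{ni}$. Summing with the weights $i^{-2}$ gives (4) in expectation. The same estimate gives $C^2$ convergence on every ball. Each Gaussian variable entering (4) has variance at most $C\ell^2$, so Gaussian concentration finishes the proof. ∎

Fix a smooth convex $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[2,\infty)$. The next lemma compares one link of the chain with the noise, however tightly the queries cluster. Its proof adapts the construction of local units in the Wiener algebra [24].

**Lemma 2.** *Take at most $N\kappa$ points $x_t$ with $\|x_t\|\le R$, a vector $u$, and $0<\gamma\le7$. Suppose that $|\langle u,z\rangle|\le\gamma\|z\|$ on the span of any $\ell$ or fewer points. Suppose also that $\langle u,x_t\rangle>1/2$ for at most $\ell$ indices. Then, for all weights $c_t$,*

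$$\Big|\sum_tc_t\psi'(\langle u,x_t\rangle)\Big|\le C\ell^{7/2}\gamma\|c\|_{\mathcal K}.$$

*Proof.* Some open subinterval of $(1/2,1)$ of length $1/(4\ell)$ contains no value $\langle u,x_t\rangle$. Let $A$ index the values above it. Then $|A|\le\ell$, and the terms outside $A$ vanish. Points in $A$ are at distance at least $1/(4\ell\gamma)$ from all other points. We may assume $A\ne\emptyset$, so $\gamma R\ge1/2$.

Fix $\tau\in\mathbb R$, and let $\rho_i$ be the largest scale not exceeding $1/(16\ell\gamma(1+|\tau|))$. It is at least half of this number, and $i\le C\ell(1+|\tau|)$.

Let $\Omega$ be a standard Gaussian $d\times n$ matrix. On a fixed subspace of dimension at most $\ell$, we have $\|\Omega z\|\ge\sqrt d\|z\|/2$ except with probability $2e^{-\ell/2}$ [25]. With probability at least $1/2$, this holds both on $\operatorname{span}\{x_t:t\in A\}$ and for all differences $x_t-x_{t'}$. Call such an $\Omega$ good.

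Put $y_t=\Omega x_t/\rho_i$. In $L^2(\mathbb R^d)$, define

$$\varphi_t(y)=\prod_{a=1}^d\beta(y_a-y_{t,a}),\qquad\mathsf A=\sum_tc_t\,\varphi_t\otimes\varphi_t.$$

Since $\langle\varphi_t,\varphi_{t'}\rangle^2=\mathbb E_\theta e^{\mathrm i\langle\theta,y_t-y_{t'}\rangle}$, we have $\mathbb E_\Omega\|\mathsf A\|_{\rm HS}^2=\|c\|_{\mathcal K_i}^2$.

For good $\Omega$, the functions $\varphi_t$ with $t\in A$ are orthogonal to all the others, because their supports do not overlap. There is also a vector $\omega$ with $\|\omega\|\le2\rho_i|\tau|\gamma/\sqrt d\le1$ and $\langle\omega,y_t\rangle=\tau\langle u,x_t\rangle$ for $t\in A$.

Let $\Pi$ project onto $\operatorname{span}\{\varphi_t:t\in A\}$, and let $\mathsf M$ be multiplication by $e^{\mathrm i\langle\omega,\cdot\rangle}$. Then

$$\operatorname{tr}(\mathsf M\Pi\mathsf A)=\Big(\int\cos\langle\omega,y\rangle\prod_a\beta(y_a)^2dy\Big)\sum_{t\in A}c_te^{\mathrm i\tau\langle u,x_t\rangle}.$$

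The integral is at least $1-\|\omega\|^2/2\ge1/2$, and the trace has modulus at most $\sqrt\ell\|\mathsf A\|_{\rm HS}$. Averaging over good $\Omega$ gives

$$\Big|\sum_{t\in A}c_te^{\mathrm i\tau\langle u,x_t\rangle}\Big|\le\sqrt{8\ell}\,\|c\|_{\mathcal K_i}\le\sqrt{8\ell}\,\frac{i^2}{\rho_i}\|c\|_{\mathcal K}\le C\ell^{7/2}\gamma(1+|\tau|)^3\|c\|_{\mathcal K}.$$

On $[0,\infty)$, the function $\psi'$ equals $1$ minus the smooth compactly supported function $1-\psi'(|\cdot|)$. Use $\tau=0$ for the constant and Fourier inversion for the other part. ∎

We now define the hard problem. Split the samples of each agent into blocks of $2\ell$, giving $B$ blocks in total. Set $\sigma=3B\kappa K$. For $k\in[K]$, $j\in[B]$ and $\iota\in[2\ell]$, draw independently

$$v_k\sim\mathcal N(0,I/n),\quad\zeta_{j,k}\sim\mathcal N(0,I),\quad b_j\sim\mathcal N(0,\sigma^2I/n),\quad G_{j,\iota}\sim G.$$

Let $V$ have columns $v_k$, and let $U_j$ have columns $u_{j,k}=v_k+\delta\zeta_{j,k}/\sqrt n$. Write $Z_j=(b_j,\zeta_{j,\cdot},G_{j,\cdot})$, and let $\bar G_j$ be the average of $G_{j,\iota}$ over $\iota$.

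Let $\chi:\mathbb R^n\to[0,1]$ be a smooth radial cutoff equal to $1$ for $\|x\|\le R/2$ and to $0$ for $\|x\|\ge R$, with $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$. Put

$$\phi(y)=-y_1+\sum_{k<K}\psi(y_k-y_{k+1}).$$

Member $\iota$ of block $j$ is the function

$$\frac{N\chi(x)}{2\ell B}\Big[\phi(U_j^\top x)+\frac\alpha{\sqrt n}(G_{j,\iota}-\bar G_j)(x)\Big]+(-1)^\iota\langle b_j,x\rangle+\frac{\|x\|^2}{2K^2}.\tag{5}$$

Samples outside the blocks equal $\|x\|^2/(2K^2)$. Call the draw *regular* if every field satisfies (4), $\|V^\top V-I\|\le\delta$, and $\|U_j-V\|\le2\delta$ and $\|b_j\|\le2\sigma$ for all $j$. This has probability $1-o(1)$.

**Lemma 3.** *For a regular draw, the following statements hold.*

*(a) The first term of (5) has gradient norm at most $\kappa K$.*

*(b) Substituting $x=10K^{3/2}\tilde x$ and dividing by $50K$ gives a problem satisfying Assumptions 1–3 with $H=N\kappa^2$.*

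*(c) If $|\langle v_k,\hat x\rangle|\le\delta\|\hat x\|$ for all $k>K/16$, then the rescaled $\hat x$ has squared error greater than $10^{-5}$.*

*Proof.* We have $\phi(0)=0$, $\|\nabla\phi\|\le\sqrt K$ and $0\preceq\nabla^2\phi\preceq CI$. By (4), both (5) and its first term have Hessian norm at most $C\alpha\ell\le\kappa/(2K^2)$. The first term vanishes outside the ball of radius $R$, which proves (a).

Masks and noise cancel within each block. Each $f_i$ is therefore $\|x\|^2/(2K^2)$ plus an average of functions $\chi(x)\phi(U_j^\top x)$. The Hessian terms involving derivatives of $\chi$ have norm at most $C\sqrt K/R\le1/(2K^2)$. Hence $f_i$ is $1/(2K^2)$-strongly convex. Since $\|\nabla f(0)\|\le2$, we get $\|x^*\|\le4K^2$.

On the ball of radius $4K^2$, we have $\chi=1$ and $|\phi(U_j^\top x)-\phi(V^\top x)|\le1$. Testing $x=V(V^\top V)^{-1}y$ with $y_k=K-k$ gives $f(x^*)\le-K/2$. Also $\psi(t)\ge t-2$ implies $\phi(y)\ge-y_k-2(k-1)$. Thus

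$$\langle v_k,x^*\rangle\ge K/2-2k+\|x^*\|^2/(2K^2).$$

Let $\bar v$ be the average of $v_k$ over $K/16<k\le K/8$. Then $\|\bar v\|\le5/\sqrt K$ and $\langle\bar v,x^*\rangle\ge K/4+\|x^*\|^2/(2K^2)$. In particular, $\|x^*\|\le10K^{3/2}$. The rescaled gradients at zero have norm at most $(2\sigma+\kappa K)\sqrt K/5\le N\kappa^2$. This proves (b).

If the rescaled squared error were at most $10^{-5}$, then $\|\hat x-x^*\|\le0.032K^{3/2}$. This would give $\langle\bar v,\hat x\rangle\ge0.09K>\delta\|\hat x\|$, proving (c). ∎

A method can simulate draws outside the blocks with its own coins. The member index at each tick can also be treated as a coin. Fixing all coins, we obtain a deterministic method driven by independent uniform *block* indices, again written $j_t\in[B]$.

To describe what its queries reveal, condition on $V$ and the masks. Regard the linear forms $\langle\zeta_{j,k},\cdot\rangle$ and the functions $G_{j,\iota}$ as Gaussian fields.

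A *label* $a$ is a finite formal linear combination of pairs (field, point). Let $g(a)\in\mathbb R^n$ be the corresponding combination of gradients. Give labels the semi-inner product $[\cdot,\cdot]$, with seminorm $|\cdot|$, in which distinct fields are orthogonal, each linear form has kernel $1$, and each $G_{j,\iota}$ has kernel $\mathcal K$. A query $x$ to (5) with $\|x\|\le R$ has the label for which

$$g(a)=\delta\sum_k\partial_k\phi(U_j^\top x)\zeta_{j,k}+\alpha\nabla(G_{j,\iota}-\bar G_j)(x).\tag{6}$$

Other queries have label zero.

An *exploration state* $(E,\mathcal S)$ consists of a subspace $E$ and finitely many labels supported in $E$. It reveals the restrictions of all fields to $E$, and $g(a)$ for $a\in\mathcal S$. Adding a query to $E$ determines its label. Adding that label to $\mathcal S$ then determines the response. We use the following fact.

> **(G)** Suppose that $(E,\mathcal S)$ is reached by adaptive enlargements. Choose, from the revealed data, labels $a$ supported in $E$ that are orthogonal to $\mathcal S$ and to each other. Conditionally, the vectors $\Pi_E^\perp g(a)$ are independent with laws $\mathcal N(0,|a|^2\Pi_E^\perp)$.

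For fixed $E$, reflection in $E$ shows that $\Pi_E^\perp g(a)$ is independent of the restricted fields. By (3), its cross-covariance with $\Pi_E^\perp g(a')$ is $[a,a']\Pi_E^\perp$. This proves (G) for a fixed state. The adaptive case follows by induction, because each step conditions a Gaussian law on linear functionals that are already determined. Labels of seminorm zero have no transverse part, and we identify them with zero.

The next lemma uses the following setting. Fix a block sequence of length $t<WB$, a level $k$, and disjoint sets $P,\mathcal J\subset[B]$. Let $M$ be a fixed selection of at most $\ell+1$ of the states $M_0,\dots,M_t$, including $M_t$. For $j\in\mathcal J$, let $x_j^+$ and $Y_j$ be the query and response that would occur if $j_{t+1}=j$.

List the $t$ actual queries, followed by these possible ones, as $x_1,\dots,x_{t'}$. Let $j(i)$ be their blocks and $a_i$ their labels, with $a_i:=0$ when $j(i)\in P$. Let $a_j^\circ$ be the unit label at the origin with $g(a_j^\circ)=\zeta_{j,k}$. Finally, let $\gamma_j$ be the seminorm of its projection onto $\operatorname{span}\{a_i\}$.

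**Lemma 4.** *Let $h_j$, $j\notin P$, be unit vectors determined by $(V,Z_P,M,(Y_j)_{j\in\mathcal J})$. With probability $1-o(1)$, uniformly over their choice,*

$$\sum_{j\notin P}\langle h_j,\zeta_{j,k}\rangle^2\le C\ell sn\max_{j\notin P}\gamma_j^2+\sqrt n.$$

*Proof.* Condition on $V$ and $Z_P$, and omit terms belonging to blocks in $P$.

*Step 1: reduction to innovations.* Let $E_i=\operatorname{span}\{x_1,\dots,x_i\}$. Apply Gram–Schmidt to the labels to obtain $\bar a_i$, recording a zero residual as zero. Put $\eta_i=\Pi_{E_i}^\perp g(\bar a_i)$.

Fix $j$ and apply Gram–Schmidt to $x_1,\dots,x_{t'},h_j$, obtaining vectors $e_l$. Then

$$\Big\langle e_l,\ \zeta_{j,k}-\sum_i[a_j^\circ,\bar a_i]\eta_i\Big\rangle=\Big\langle e_l,\ g\Big(a_j^\circ-\sum_{i<l}[a_j^\circ,\bar a_i]\bar a_i\Big)\Big\rangle.$$

By (G), this has second moment at most one. Hence $\langle h_j,\zeta_{j,k}\rangle$ differs from $\sum_i[a_j^\circ,\bar a_i]\langle h_j,\eta_i\rangle$ by a variable of second moment at most $t'+1$. Only indices with $j(i)=j$ contribute, and $\sum_i[a_j^\circ,\bar a_i]^2=\gamma_j^2$. It therefore suffices to prove that, with probability $1-o(1)$,

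$$\sum_i\langle h_{j(i)},\eta_i\rangle^2\le C\ell sn.\tag{7}$$

*Step 2: moving the last queries to the front.* Fix a possible value of $M$. Use it to define $x_j^+$, $Y_j$ and $h_j$, whether or not the run reaches that value. We will take a union bound over the values.

Now $E^+=\operatorname{span}\{x_j^+\}$ is fixed. Let $a_j^+$ be the corresponding labels, with $a_j^+=0$ for $j\notin\mathcal J$. Put $E_l'=E^++E_l$ for $l\geq1$ and $E_l'=E^+$ for $l\le0$. Let $e_l'$ be the new unit direction of $E_l'$, or zero if there is none.

Apply Gram–Schmidt with the $a_j^+$ first, at indices $l\le0$, followed by $a_1,\dots,a_{t'}$. Call the results $\bar a_l'$, extend the notation $j(l)$ to them, and put

$$\eta_l'=\Pi_{E_l'}^\perp g(\bar a_l'),\qquad\bar\eta_i=\sum_{l\le i}[\bar a_i,\bar a_l']\eta_l'.$$

Let $a_{j,l}^\perp$ be the normalized residual of $a_j^+$ after projection onto $\operatorname{span}\{a_1,\dots,a_{l-1}\}$. Define

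$$\Sigma_1=\sum_i\|\Pi_{E_i'}\eta_i\|^2,\qquad\Sigma_2=\sum_{j,\ l\ge1}\langle e_l',g(a_{j,l}^\perp)\rangle^2,\qquad\Sigma_3=\sum_l\langle h_{j(l)},\eta_l'\rangle^2.$$

The vectors $\eta_i$ and $\bar\eta_i$ have the same component orthogonal to $E_i'$, and $\bar\eta_i\perp E^+$. For $1\le l\le i$, the label $\bar a_i$ is orthogonal to $a_1,\dots,a_{l-1}$. Therefore

$$\langle e_l',\bar\eta_i\rangle=\Big\langle e_l',g\Big(\sum_{l'<l}[\bar a_i,\bar a_{l'}']\bar a_{l'}'\Big)\Big\rangle=[\bar a_i,a_{j(i),l}^\perp]\,\langle e_l',g(a_{j(i),l}^\perp)\rangle.$$

Bessel's inequality gives $\sum_i\|\Pi_{E_i'}\bar\eta_i\|^2\le\Sigma_2$. The matrix $([\bar a_i,\bar a_l'])$ is a contraction that does not mix blocks, so $\sum_i\langle h_{j(i)},\bar\eta_i\rangle^2\le\Sigma_3$. Thus the left side of (7) is at most $3(\Sigma_1+\Sigma_2+\Sigma_3)$.

*Step 3: tails.* Consider a sum of squares in which each variable is conditionally centered Gaussian with variance at most one. If the number of terms is bounded independently of $n$, the sum exceeds $y$ with probability $O(e^{-y/4})$, uniformly in $n$.

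By (G), this applies to $\Sigma_1$ along the original exploration, since $\dim E_i'-\dim E_i\le B$. It applies to $\Sigma_2$ along the exploration $(E_l',\{a_1,\dots,a_l\})$, in which the terms with index $l$ are revealed by the restriction to $E_l'$.

For $\Sigma_3$, write $Y_j=\pm(b_j+y_j)+x_j^+/K^2$. Since $x_j^+$ is fixed, $y_j$ does not depend on any mask. Let $\mathbb P'$ be the law under which the vectors $b_j+y_j$, $j\in\mathcal J$, are $\mathcal N(0,\sigma^2I/n)$ and independent of each other, the fields and the remaining masks. For regular draws, Lemma 3(a) gives

$$\frac{d\mathbb P}{d\mathbb P'}=\exp\Big(\frac n{2\sigma^2}\sum_{j\in\mathcal J}\big(2\langle b_j,y_j\rangle+\|y_j\|^2\big)\Big)\le e^n.$$

Under $\mathbb P'$, condition on the $Y_j$ and the remaining masks. This fixes every $h_j$ without changing the law of the fields. Explore $(E^+,\{a_j^+\})$ first. That determines the $y_j$, hence all masks, so the method can then be run from its first tick. By (G), the same tail bound holds for $\Sigma_3$ under $\mathbb P'$.

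Take $y=4(\ell+4)sn$ and sum over the at most $2^{(\ell+1)sn}$ values of $M$. This proves (7). ∎

The last lemma makes no independence assumption on the data. Let $\mathcal A$ be a fixed prefix-closed set of words over $[B]$ of length at most $B$. Let $Z_j$ be random elements and $\xi_j$ square-integrable random vectors. Suppose that there are random states $M_J$, $J\in\mathcal A$, such that whenever $Jj\in\mathcal A$:

- a response $Y_{Jj}$ is a function of $(M_J,Z_j)$;
- the state $M_{Jj}$ is a function of $(M_J,Y_{Jj})$.

**Lemma 5.** *Let $D>0$. Suppose that, for all $J\in\mathcal A$ and $P\subset[B]$,*

$$\sum_{j\notin P:\ Jj\in\mathcal A}\big\|\mathbb E[\xi_j\mid M_J,Y_{Jj},Z_P]\big\|_2^2\le D^2,\qquad\Big\|\mathbb E\Big[\sum_{j\notin P}\xi_j\ \Big|\ M_\emptyset,Z_P\Big]\Big\|_2^2\le D^2.\tag{8}$$

*Fix $\nu\ge1$ and $t\le B$. All but an $e^{-\nu}$ fraction of the words $J\in[B]^t$ either lie outside $\mathcal A$ or satisfy*

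$$\Big\|\mathbb E\Big[\sum_j\xi_j\ \Big|\ M_J\Big]\Big\|_2\le C\nu D.$$

*Proof.* For $\mathcal U\subset[B]$, put

$$X_{\mathcal U}=\sum_{j\in\mathcal U}\xi_j,\qquad \mathcal F=\sigma(M_J,Z_{\mathcal U^c}),\qquad\Psi_J(\mathcal U)=\|\mathbb E[X_{\mathcal U}\mid\mathcal F]\|_2^2.$$

For $j\in\mathcal U$, define

$$\Delta_j=\Psi_J(\mathcal U\setminus j)-\|\mathbb E[X_{\mathcal U\setminus j}\mid\mathcal F]\|_2^2\ge0,\qquad\varepsilon_j=\|\mathbb E[\xi_j\mid\mathcal F,Y_{Jj}]\|_2^2.$$

Set both to zero for $j\notin\mathcal U$, and set $\varepsilon_j=0$ if $Jj\notin\mathcal A$. For $Jj\in\mathcal A$ we claim

$$\Psi_{Jj}(\mathcal U)\le\Psi_J(\mathcal U)+2\Delta_j+2\varepsilon_j.\tag{9}$$

If $j\notin\mathcal U$, then $M_{Jj}$ is $\mathcal F$-measurable and (9) follows. Otherwise, adjoin $Y_{Jj}$ to $\mathcal F$. The conditional mean of $X_{\mathcal U}$ receives an orthogonal increment. The part from $\xi_j$ has squared norm at most $\varepsilon_j$. The part from $X_{\mathcal U\setminus j}$ has squared norm at most $\Delta_j$, which is the value obtained by adjoining all of $Z_j$. This proves (9).

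Expanding squares gives $\sum_{j\in\mathcal U}\|\mathbb E[X_{\mathcal U}-\xi_j\mid\mathcal F]\|_2^2\ge(|\mathcal U|-2)\Psi_J(\mathcal U)$. Hence

$$\sum_j\Delta_j\le2\Psi_J(\mathcal U)-\sum_{j\in\mathcal U}\big(\Psi_J(\mathcal U)-\Psi_J(\mathcal U\setminus j)\big).$$

Let $\mathcal U$ contain each index independently with probability $u$, and write $\bar\Psi_J(u)=\mathbb E_u\Psi_J(\mathcal U)$. Differentiating this polynomial (the Margulis–Russo formula) gives

$$0\le\mathbb E_u\sum_j\Delta_j\le2\bar\Psi_J(u)-u\bar\Psi_J'(u).\tag{10}$$

In particular, $\bar\Psi_J(u)\ge u^2\bar\Psi_J(1)$. For a single index,

$$\mathbb E_u\Delta_j\le\mathbb E_u\big[\mathbf 1_{j\in\mathcal U}\Psi_J(\mathcal U\setminus j)\big]\le\frac u{1-u}\bar\Psi_J(u),\qquad\mathbb E_u\varepsilon_j\le uD^2.\tag{11}$$

Set $u_0=1/(4\nu)$ and

$$\Theta_J=D^2+\frac1{u_0}\int_0^{u_0}\bar\Psi_J(u)\,du,$$

with $\Theta_J=0$ outside $\mathcal A$. Average (9) over $\mathcal U$ and over $u\in[0,u_0]$. We obtain $\Theta_{Jj}\le(1+\tau_j)\Theta_J$, where (11) gives $0\le\tau_j\le1/\nu$. Integrating (10) by parts and using (8) gives $\sum_j\tau_j\le6$. Since $(1+\tau_j)^\nu\le1+2\nu\tau_j$,

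$$\frac1B\sum_j\Theta_{Jj}^\nu\le\Big(1+\frac{12\nu}B\Big)\Theta_J^\nu.$$

Also $\Theta_\emptyset\le2D^2$. By Markov's inequality, $\Theta_J\le2e^{13}D^2$ for all but an $e^{-\nu}$ fraction of words of length $t$. Finally, $\bar\Psi_J(1)\le3\Theta_J/u_0^2$ on $\mathcal A$. ∎

## 5 Conclusions and Future Work

With one gradient per random sample, a table of $s$ vectors speeds up batch acceleration by a factor of about $\min\{s,N,\kappa^2\}^{1/4}$. For budgets up to a full table, no compression scheme does better in high dimension, apart from logarithms.

Two limitations remain. The hard components are nonconvex, as Assumptions 1 and 2 permit, so the lower bound does not apply to individually convex components. The proof also needs a very large dimension, which we have not quantified. It would be useful to obtain the same bound in polynomial dimension, and to account for communication.

## Appendix A: Proof of Theorem 1

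First suppose that $\sqrt\kappa\le\ell^7s^{1/4}$. Let $F_1(x)=\|x\|^2/2-Nx_a$, where $a$ is uniform in $[n]$, and let the other components equal $\|x\|^2/2$. Unless index $1$ is drawn, the output is independent of $a$. The success probability is at most $T/N+1/n\le1/4$ for small $c$ and large $n$.

Otherwise, use the construction of Section 4.3. We have $WB\ge N\sqrt\kappa/(256\ell^7s^{1/4})>T$ for small $c$. Add idle ticks and regard the output as query number $WB$. Divide the ticks into $W$ windows of length $B$.

*Step 1: quiet sequences.* Put $\Gamma_{w,k}=\max\{2^{w\ell+1-k},\delta\}$. For a set $A$ of ticks, let $\Pi_A$ project onto the span of their queries. Call a block sequence *quiet* if:

- **(Q1)** no block appears more than $\ell$ times in any window;
- **(Q2)** $\|\Pi_Av_k\|\le\Gamma_{w,k}$ for every $k$ and every set $A$ of at most $\ell$ of its ticks, where $w$ is the window containing $\max A$.

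Prefixes of quiet sequences are quiet. For regular draws, (Q2) is automatic when $k\le w\ell$. Since $\Gamma_{W,k}=\delta$ for $k>K/16$, Lemma 3(c) shows that the method fails on every quiet sequence of full length.

*Step 2: the signal is weak.* Fix a regular draw, a window $w$, a level $k>w\ell$, and a quiet sequence ending in window $w$. Write $\Gamma=\Gamma_{w,k}\le1$. Consider the queries $x_t$ to block $j$ that have norm at most $R$.

At queries from earlier windows, $|\langle u_{j,k'},x_t\rangle|\le3\delta R\le1/4$ for all $k'\ge w\ell$. Hence $\partial_k\phi(U_j^\top x_t)=0$ at those queries. By (Q1) and (Q2), Lemma 2 applies with $\gamma=7\Gamma$ to $u_{j,k-1}-u_{j,k}$ and, if $k<K$, to $u_{j,k}-u_{j,k+1}$.

By (Q1), some member $\iota$ of block $j$ is not drawn in window $w$. For a combination $a=\sum_tc_ta_t$ of the labels of these queries, put $c_t'=c_t(\mathbf 1_{\iota_t=\iota}-1/(2\ell))$, where $\iota_t$ is the member drawn at tick $t$. The coefficients of $G_{j,\iota}$ in $a$ are $\alpha c_t'$, so $|a|\ge\alpha\|c'\|_{\mathcal K}$. By (6) and Lemma 2,

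$$\big|[a_j^\circ,a]\big|=2\ell\delta\,\Big|\sum_tc_t'\,\partial_k\phi(U_j^\top x_t)\Big|\le C\delta\ell^{9/2}\Gamma\,|a|/\alpha.$$

Labels of different blocks are orthogonal. Consequently, if $J$ is quiet and $Jj$ is quiet and ends in window $w$ for every $j\in\mathcal J$, then Lemma 4 applies with

$$\gamma_j\le C\delta\ell^{9/2}\Gamma/\alpha.\tag{12}$$

For a quiet sequence of length $(w-1)B$ and $\mathcal J=\emptyset$, it applies with $\gamma_j=0$.

*Step 3: a Gaussian identity.* The vector

$$v_k-\frac1{\delta\sqrt n}\sum_{j=1}^B\zeta_{j,k}$$

is uncorrelated with every $u_{j,k'}$. It is therefore independent of the functions (5). Its coordinates have variance $(1+B/\delta^2)/n$. The queries along all block sequences are determined by (5), and their number does not depend on $n$. Hence, with probability $1-o(1)$, every $k$ and every unit vector $h$ in their span satisfy

$$\langle h,v_k\rangle\le\frac1{\delta\sqrt n}\Big\langle h,\sum_j\zeta_{j,k}\Big\rangle+\frac\delta2.\tag{13}$$

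*Step 4: fixing the quiet sequences.* Let $\mathcal T$ record whether the draw is regular, whether (13) holds, and whether each inequality in (Q2) holds on each block sequence. This record is independent of the sequence actually drawn. Its number of possible values does not depend on $n$. Given $\mathcal T$, the set of quiet sequences is deterministic. We restrict attention to records for which the draw is regular and (13) holds.

Fix $A$ with $|A|\le\ell$ and $\max A$ in window $w$, and fix $k>w\ell$. Augment the state by retaining $M_{t-1}$ for $t\in A$ once it has been formed. Write $\widetilde M_J$ for the augmented state after $J$. Put $\xi_j=\zeta_{j,k}$ and

$$D=C_1\delta\,\Gamma_{w,k}\sqrt n/\ell^3,$$

where $C_1$ is a large absolute constant.

We claim that, with probability $1-o(1)$ over $(V,\mathcal T)$, the hypotheses of Lemma 5 hold under the conditional law given $(V,\mathcal T)$. Here the initial word is any quiet prefix of length $(w-1)B$, and $\mathcal A$ consists of its quiet continuations within window $w$.

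To verify the first condition in (8), fix $J$ and $P$. Let $\mathcal J$ contain the indices $j\notin P$ with $Jj$ quiet. Let $h_j$ be a unit vector in the direction of

$$\hat\xi_j=\mathbb E[\xi_j\mid V,\mathcal T,\widetilde M_J,Y_j,Z_P].$$

By Jensen's inequality,

$$\sum_{j\in\mathcal J}\mathbb E\big[\|\hat\xi_j\|^2\mid V,\mathcal T\big]\le\mathbb E\Big[\sum_{j\in\mathcal J}\langle h_j,\xi_j\rangle^2\ \Big|\ V,\mathcal T\Big].\tag{14}$$

For each fixed value of $\mathcal T$, these vectors are admissible in Lemma 4. By (12), the sum on the right is at most $D^2/2+\sqrt n$, outside an event of probability $o(1)$. On that event it is at most $4Bn$, by regularity. Since $D^2$ is a fixed positive multiple of $n$, the right side of (14) is at most $D^2$ with probability $1-o(1)$.

At the initial word, the same argument without the $Y_j$ has $\gamma_j=0$. It bounds the sum of the squared $L^2$ norms of the conditional means by $o(n)$. Cauchy–Schwarz gives the second condition in (8). The number of choices of $J,P,A,k$ and values of $\mathcal T$ is independent of $n$, so the claim holds for all of them simultaneously.

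*Step 5: quiet sequences stay quiet.* Fix such a pair $(V,\mathcal T)$. Let $J$ be the random block sequence of length $\max A-1$. Apply Lemma 5 with $\nu=\ell^2$. Except with probability $e^{-\ell^2}$, either $J$ is not quiet or

$$\Big\|\mathbb E\Big[\sum_j\zeta_{j,k}\ \Big|\ \widetilde M_J\Big]\Big\|_2\le C\ell^2D$$

under the conditional law.

In the latter case, fix any next index. The unit vector in the direction of $\Pi_Av_k$ is a function of $(V,\widetilde M_J)$; take it to be zero if the projection vanishes. By (13),

$$\mathbb E\big[\|\Pi_Av_k\|\mid V,\mathcal T\big]\le C\Gamma_{w,k}/\ell+\delta/2\le\Gamma_{w,k}.$$

The record $\mathcal T$ determines whether $\|\Pi_Av_k\|>\Gamma_{w,k}$. The conditional mean bound therefore rules this out.

A union bound over the first violation shows that the full sequence fails to be quiet with probability at most

$$o(1)+\frac{WB}{\ell!}+K(WB+1)^\ell e^{-\ell^2}\le\frac18,$$

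for large $C_0$ and $n$. The middle term accounts for (Q1). Averaging over the coins and conditioning on regularity, the success probability is at most $1/4$. Some regular draw therefore has success probability at most $1/4$, and Lemma 3(b) completes the proof. ∎

## Appendix B: Proof of Theorem 2

*Sampling.* Given the indices used in earlier steps and the refresh coins, the cache is a uniform $r$-subset. This holds after a refresh. If it holds before a step, the index $j$ that is hit is uniform. The replacement rule keeps $j$ with probability $r/N$ and treats all other indices symmetrically. The new cache is thus uniform given $j$ as well. Hence the steps use independent uniform indices.

A refresh takes at most $N(1+\ln N)$ ticks on average. An inner step takes at most $N/r+1+pN(1+\ln N)$. An outer iteration therefore takes $O(N\Lambda^2)$ expected ticks.

*Inner loop.* Let $x^\circ$ minimize $f+\frac\lambda2\|\cdot-\bar x\|^2$. Put $X=\|x-x^\circ\|^2$ and $X'=\|w-x^\circ\|^2$. The regularized components are $2\kappa$-smooth, and their average is $\lambda$-strongly convex. The search direction is unbiased and has second moment at most $8\kappa^2(X+X')$. Since $8\kappa^2p^2/\lambda^2=p/4$,

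$$\mathbb EX^+\le(1-2p)X+\tfrac p4(X+X'),\qquad\mathbb EX'^+=pX+(1-p)X'.$$

So $\Phi=X+X'/2$ contracts in expectation by the factor $1-p/2$.

*Outer loop.* The Moreau envelope $f_\lambda$ is $\lambda$-smooth and $\mu'$-strongly convex, where $\mu'=\lambda/(1+\lambda)\ge1/2$. Put

$$\mathcal E=f_\lambda(y)-f(x^*)+\tfrac{\mu'}2\|z-x^*\|^2.$$

If the inner loop returned $x^\circ$, the outer step would be Nesterov's method on $f_\lambda$, for which $\mathcal E^+\le(1-\vartheta)\mathcal E$ [26].

We have $\|\bar x-x^\circ\|^2\le\|\bar x-x^*\|^2\le4\mathcal E$. The chosen inner length thus gives $\mathbb E\|x-x^\circ\|^2\le\vartheta^2\mathcal E/(16\lambda)$. Moreover, $\sqrt{\mathcal E^+}$ is $\sqrt\lambda$-Lipschitz in the returned point. Hence

$$\|\sqrt{\mathcal E^+}\|_2\le(1-\vartheta/4)\|\sqrt{\mathcal E}\|_2.$$

Initially $\mathcal E\le\lambda$. After $O(\sqrt\lambda\,\Lambda)$ outer iterations, $\mathbb E\|y-x^*\|^2\le\epsilon/40$. The expected number of ticks is $O(\Lambda^3N\sqrt\kappa/r^{1/4})$.

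*Finite precision.* Round stored vectors to $(\tau/\sqrt n)\mathbb Z^n$, where $\tau=e^{-C\Lambda}$. This does not change the index process, and it perturbs each update by $O(N\tau)$. Both $\sqrt\Phi$ and $\sqrt{\mathcal E}$ are Lipschitz. The two contractions therefore acquire additive errors whose total is $\tau$ times a polynomial in $N$ and $\kappa$. For large $C$, we still have $\mathbb E\|y-x^*\|^2\le\epsilon/10$.

The same recursions bound the second moments of the polynomially many iterates by a polynomial in $N$ and $\kappa$. Also $\|\nabla F_j(x)\|\le H+\kappa\|x\|$. Thus all stored vectors have norm at most $1/\tau$ with probability at least $9/10$. Abort otherwise, and also abort after ten times the bound on the expected number of ticks. The total failure probability is at most $3/10$.

The ball of radius $1/\tau$ contains at most $(C/\tau^2)^n$ grid points, so the storage is at most $Crn\Lambda$ bits. The cache indices and counters are functions of the index history and the coins. Choosing $r=\lfloor\min\{s/(C\Lambda),N,\kappa^2\}\rfloor$ proves the theorem. ∎
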